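# Exit times of one-pass SGD in quadratic networks: a limit law, and a width threshold at ¼ log d for jointly trained centred networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples projected one-pass SGD needs to leave the initial plateau when a two-layer quadratic network of width $p$ learns one quadratic neuron from Gaussian data in dimension $d$. Arnaboldi, Krzakala, Loureiro and Stephan derived an exit time formula by linearizing a limiting ODE, and concluded that width can only bring a constant gain. We prove a limit law for the exit time of the discrete algorithm, accurate to $o(d)$ samples, for stable learning rates, slowly vanishing risk thresholds and widths up to any power of $d$. It confirms their leading term, corrects the next one, and also treats a trained second layer. We then show that the gain from width need not be bounded. With activation $s^2-1$ and both layers trained in their scaling, the best bounded learning rate needs $d^2e^{-4p}$ samples, up to logarithmic factors, when $p\le\kappa\log d$ with $\kappa<1/4$. At polynomial widths $p\ge\kappa\log d$ with $\kappa>1/4$, it needs $\Theta(d\log d)$ samples for small risk thresholds.

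## 1 Introduction

We consider the problem of learning the single-index target

$$y=\sigma(\theta^\top x)+\sqrt\Delta\,\mathfrak n,\qquad x\sim\mathcal N(0,I_d),\quad \mathfrak n\sim\mathcal N(0,1),\quad\|\theta\|=1,$$

where $\sigma(s)=s^2-1+c$ and $c\in\{0,1\}$. The choice $c=1$ is phase retrieval and $c=0$ is its centred version. Both have information exponent two. A randomly initialized learner therefore spends a long time almost uncorrelated with $\theta$, a stage called *mediocrity* in [1]. Its length has been studied at two levels.

- For a single neuron, one-pass SGD needs about $d\log d$ samples [2, 3]. These results are rigorous but do not give the constant.
- For a network of width $p$ with a fixed second layer, [1] derives an explicit exit time from a linearized ODE. It predicts that width saves at most a factor $(12+\Delta)/(2+\Delta)$. That paper also argues that SGD noise, training the second layer, and changing the activation within information exponent two leave the picture essentially intact.

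Our aim is to determine the exit time of the algorithm itself, with a width that may grow with $d$. The network is

$$f(x)=\frac1p\sum_{j=1}^pa_j\,\sigma(v_j^\top x).$$

Initially $a_j=1$, and the $v_j$ are independent and uniform on the unit sphere. Each step draws a fresh sample, computes $r=y-f(x)$ and $\lambda_j=v_j^\top x$, and updates simultaneously

$$a_j\leftarrow a_j+\rho h\,r\,\sigma(\lambda_j),\qquad v_j\leftarrow\frac{v_j+2h\,a_jr\lambda_jx}{\|v_j+2h\,a_jr\lambda_jx\|},\qquad h=\frac\eta d. \tag{1}$$

Here $\rho\in\{0,1\}$. After rescaling weights and inputs, (1) is the projected SGD of [1] with learning rate $\gamma=p\eta$, including its second-layer rate. As there, step $n$ takes place at time $t=nh$. We treat three settings:

- **(F)** frozen second layer, $\rho=0$, where the value of $c$ is irrelevant;
- **(U)** trained second layer and uncentred activation, $\rho=1$, $c=1$;
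- **(C)** trained second layer and centred activation, $\rho=1$, $c=0$.

**Summary of results —**

- Theorem 1 gives the limit law of the exit time for stable learning rates and slowly vanishing thresholds. The width may be fixed or grow polynomially; in (C) it must exceed a multiple of $\log d$. In (F), the theorem proves the leading term of [1] and shows that SGD noise shortens the escape by an explicit number of samples of order $d$.
- In (U), the same theorem gives a different leading constant. The gain from width is $(8+3\Delta)/(6+3\Delta)$.
- Theorem 2 shows that in (C), optimizing over bounded $\eta$, the gain from width is $d^{1+o(1)}$ for small risk thresholds. The sample complexity falls exponentially in $p$ until a threshold at $\frac14\log d$. So the constant-factor conclusion of [1] does not extend to joint training with all activations of information exponent two.

**Further related work —** Bocchi et al. [4] extend the ODE analysis of [1] to teachers with several neurons, at fixed width, and again find only a modest gain. The closest rigorous result to Theorem 1 is that of Dey [5]. It gives the threshold and critical window for Oja's algorithm with a single vector, where the limiting Gaussian also combines initialization and noise. Diffusion limits near the saddle on bounded time intervals appear in [7, 8], and Gaussian exit asymptotics are classical for small diffusions [10]. Quadratic networks of growing width are analysed in [9], for Stiefel SGD with steps smaller than ours by polylogarithmic factors. The new difficulty in Theorem 1 is to follow polynomially many interacting neurons for a time of order $\log d$ at step size of order $1/d$.

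The closest result to Theorem 2 is that of Pillaud-Vivien and Schertzer [6]. For population gradient flow on one direction and its link function, they show that the link first collapses and that escape then takes time $d^{s-1}$ at information exponent $s$. The slow phase below is their mechanism with $s=2$. To our knowledge, the dependence on width and the resulting threshold are new. Our proofs use the drift and martingale decomposition of [2, 3].

## 2 High-dimensional dynamics on the plateau

**Sufficient statistics —** Write $\langle\cdot\rangle$ for the average over the $p$ neurons, and set

$$m_j=\theta^\top v_j,\qquad Q_{jl}=v_j^\top v_l,\qquad M=\langle a_jv_jv_j^\top\rangle,\qquad D=\theta\theta^\top-M.$$

The excess risk is

$$R=\tfrac12\mathbb E\,r^2-\tfrac\Delta2=\operatorname{tr}D^2+\tfrac c2(\operatorname{tr}D)^2 .$$

**The plateau —** If $\theta,v_1,\dots,v_p$ are orthonormal and all $a_j$ equal $\alpha$, the excess risk is

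$$R_0(\alpha)=1+\frac{\alpha^2}p+\frac c2(1-\alpha)^2 .$$

Let $\alpha(t)$ solve $\dot\alpha=-\rho R_0'(\alpha)$ with $\alpha(0)=1$. In (F) it equals $\alpha_\infty=1$. In (U) it converges exponentially to $\alpha_\infty=p/(p+2)$. In (C) it equals $e^{-2t/p}$. Define

$$K(\alpha)=2+\Delta+c(1-\alpha)^2-\frac{4c\alpha(1-\alpha)}p+\frac{2\alpha^2}p+\frac{8\alpha^2}{p^2},$$

$$J(\alpha)=K(\alpha)+8+4c(1-\alpha)-\frac{8\alpha}p,\qquad \omega(\alpha)=4\alpha-2\eta\alpha^2K(\alpha).$$

The quantity $\omega$ will be the growth rate of $m_j$, and $J$ will govern its noise. The variance of $\sqrt d\,m_j$ will follow

$$\dot V=2\omega(\alpha)V+4\eta\alpha^2J(\alpha),\qquad V(0)=1. \tag{2}$$

**Exit time —** For $T\in(0,1)$, let

$$t_{\rm ext}=\min\{t\in h\mathbb N:\ R(t)\le(1-T)R_0(\alpha(t))\},\qquad n_{\rm ext}=t_{\rm ext}/h .$$

In (F) this is the criterion of [1], up to an immaterial change of order $1/d$ in the reference risk. In (U) and (C), the reference $R_0(\alpha(t))$ discounts the early drop in risk that the second layer achieves without learning $\theta$.

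## 3 Escaping mediocrity at polynomial width

### 3.1 The law of the exit time

Let $L(t)=\int_0^t\omega(\alpha(s))\,ds$, and let $t_d$ be the first time at which $2L=\log d$. Set

$$\Lambda(t)=\frac{2\alpha(t)V(t)}{d\,R_0(\alpha(t))}.$$

**Theorem 1.** *Fix $\eta>0$ and $\Delta\ge0$. Let $p$ be fixed, or let $p\to\infty$ with $p\le d^{C_0}$ for a constant $C_0$. Let $T=T_d\to0$ with $T\ge1/\log d$. Assume:*

- *in (F) and (U), that $\lim_d\eta\alpha_\infty K(\alpha_\infty)<2$, and that $8\eta\alpha_\infty^2\le p$ if $p\ge2$;*
- *in (C), that $\eta(2+\Delta)<2$, and that $p\ge\kappa\log d$ for a constant $\kappa>1/(4-\eta(2+\Delta))$.*

*Then $t_d=\Theta(\log d)$, $t_{\rm ext}/t_d\to1$ in probability, and*

$$\frac T{\Lambda(t_{\rm ext})}\ \Longrightarrow\ S,\qquad S=\begin{cases}\chi^2_p/p&\text{for fixed }p,\\ 1&\text{for }p\to\infty.\end{cases}$$

The proof is in Appendix B. In (F), the two conditions on $\eta$ are the stability conditions used in [1]. They say that $m_j$ grows and that $Q_{jl}$ does not. Since $T$ may vanish arbitrarily slowly, the theorem also describes the limit $d\to\infty$ followed by $T\to0$.

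### 3.2 The effect of stochasticity

In (F), equation (2) has constant coefficients, with $K=2+\Delta+2/p+8/p^2$. Solving it turns Theorem 1 into

$$(8-4\eta K)\,t_{\rm ext}-\log\frac{T(p+1)d}{2p}\ \Longrightarrow\ -\log S-\log\mathcal V,\qquad \mathcal V=\frac{2+8\eta(1-1/p)}{2-\eta K}. \tag{3}$$

To this accuracy, the annealed formula of [1] replaces the right side by zero, and the quenched formula replaces it by $-\mathbb E\log S$. Both omit the factor $\mathcal V>1$, which comes from SGD noise.

Noise thus leaves the leading term unchanged and saves $d\log\mathcal V/(8\eta-4\eta^2K)$ samples. At the optimal rate $\eta=1/K$, we have $\mathcal V=2$ for one neuron and $\mathcal V\to6$ for wide networks with $\Delta=0$. This correction persists at large width, where the quenched and annealed formulas coincide.

## 4 The role of width

### 4.1 Bounded gains for phase retrieval

In (F) and (U), Theorem 1 gives

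$$n_{\rm ext}=(1+o_P(1))\,\frac{d\log d}{8\eta\alpha_\infty-4(\eta\alpha_\infty)^2K(\alpha_\infty)} .$$

The coefficient of $d\log d$ is smallest at $\eta\alpha_\infty=1/K(\alpha_\infty)$, where it equals $K(\alpha_\infty)/4$. This rate meets the assumptions, because $pK(\alpha_\infty)\ge8\alpha_\infty$ in both settings.

| Setting | $K(\alpha_\infty)$ | Gain from $p=1$ to $p\to\infty$ |
|---|---|---|
| (F) | $2+\Delta+2/p+8/p^2$ | $(12+\Delta)/(2+\Delta)$ |
| (U) | $2+\Delta+2/(p+2)$ | $(8+3\Delta)/(6+3\Delta)$ |

The first row is the prediction of [1]. The second shows that training the second layer matters at small width. For $p=1$ and $\Delta=0$, it lowers the cost from $3d\log d$ to $\frac23d\log d$.

### 4.2 Training the second layer of a centred network

Fix $\Delta\ge0$ and $\bar\eta>0$. In setting (C), let $N(p,T)$ be the least $n$ such that $\mathbb P(n_{\rm ext}\le n)\ge1/2$ for some $\eta\in(0,\bar\eta]$. The rate $\eta$ is constant during training but may depend on $d$, $p$ and $T$.

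**Theorem 2.** *Consider setting (C).*

*(i) Fix $\kappa<1/4$ and $T\in(0,1)$. There is a constant $C$ such that, for large $d$ and all $1\le p\le\kappa\log d$,*

$$(\log d)^{-C}\,d^2e^{-4p}\ \le\ N(p,T)\ \le\ (\log d)^{C}\,d^2e^{-4p}.$$

*(ii) Fix $\kappa>1/4$ and $C_0>0$. There are $T_0>0$ and $C$ such that, for each fixed $T\le T_0$, large $d$ and all $\kappa\log d\le p\le d^{C_0}$,*

$$C^{-1}d\log d\ \le\ N(p,T)\ \le\ C\,d\log d .$$

The proof is in Appendix C; here is the mechanism. For small $\eta$, and ignoring interactions, each neuron follows

$$\dot m=4am,\qquad\dot a=2m^2-2a/p .$$

An uncorrelated neuron only adds variance to the output, so SGD switches it off at rate $2/p$. Before this happens, its overlap is multiplied by $\exp(4\int_0^\infty\alpha)=e^{2p}$. This suffices to escape if $e^{2p}\gg\sqrt d$.

Otherwise $a$ settles near $pm^2$ and the growth becomes cubic, so escape takes a time of about $de^{-4p}/p$. The variable $Z=me^{2pa}$ satisfies $\dot Z=4pm^2Z$, which lets us treat both stages at once. It plays the role that layer-balance invariants play in unconstrained networks [11].

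The gain concerns joint training with the initialization and relative rates in (1). Freezing the second layer also avoids the slow phase, by Theorem 1.

## 5 Conclusion

For phase retrieval at stable learning rates, the constant-factor prediction of [1] holds up to polynomial widths, and the exit time has an explicit limit law. For the centred activation with both layers trained, logarithmic width lowers the sample complexity from $d^{2+o(1)}$ to $\Theta(d\log d)$. We have not treated the window $p=(\frac14+o(1))\log d$, the limit law at fixed $T$, or non-quadratic activations.

## Appendix A. Drift and noise

Along the trajectory, times are multiples of $h$ and $\int_s^t\phi$ means $h\sum_{s\le t'<t}\phi(t')$. Constants $C$ and powers $\ell=(\log d)^C$ may change from line to line. In this appendix they are uniform over bounded $\eta$ and all $p$.

We treat the teacher as a neuron that does not move. Set $v_0=\theta$, $a_0=0$ and $\lambda_0=\theta^\top x$, so that $Q_{0j}=m_j$. For a $d\times d$ matrix $X$, write $X_{jl}=v_j^\top Xv_l$. Put $\bar r=c\operatorname{tr}D$ and $H=8D^2+4\bar rD$.

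**Lemma A.1.** *Let $j\ne l$, $s=|a_j|+|a_l|$ and $\Xi=1+s+\langle|a|\rangle$. One step changes $Q_{jl}$ by $hF_{jl}+\zeta_{jl}+O(h^2s^2\Xi^C)$. For $j\ge1$, it changes $a_j$ by $hF_j+\zeta_j$. The drifts are $F_j=\rho(2D_{jj}+c\operatorname{tr}D)$ and*

$$\begin{aligned}F_{jl}={}&4(a_j+a_l)D_{jl}-4Q_{jl}(a_jD_{jj}+a_lD_{ll})-2\eta(2R+\Delta)(a_j-a_l)^2Q_{jl}\\&+2\eta\big[2a_ja_lH_{jl}-Q_{jl}(a_j^2H_{jj}+a_l^2H_{ll})\big].\end{aligned}\tag{4}$$

*The $\zeta$ are martingale differences. For $k\ge2$, their conditional $L^k$ norms satisfy*

$$\|\zeta_{jl}\|_k\le(Ck\Xi)^Chs,\qquad\|\zeta_j\|_k\le(Ck)^Ch(1+\langle|a|\rangle).$$

*If $\Xi$ is bounded, then $\|\zeta_{0j}-2ha_jr\lambda_0\lambda_j\|_2\le Ch(|m_j|+|F_{0j}|+h)$.*

*Proof.* We have $r=x^\top Dx-(1-c)\operatorname{tr}D+\sqrt\Delta\,\mathfrak n$. Hence $\mathbb Er=\bar r$ and $\|r\|_k\le Ck(1+\langle|a|\rangle)$. The identity $\mathbb E[\phi\,(xx^\top-I)]=\mathbb E\nabla^2\phi$ gives

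$$\mathbb E[r\,xx^\top]=\bar rI+2D,\qquad\mathbb E[r^2xx^\top]=(2R+\Delta)I+H. \tag{5}$$

The claims about $a_j$ follow.

Let $b_j=2ha_jr\lambda_j$ and $s_{jl}=b_j\lambda_l+b_l\lambda_j+b_jb_l\|x\|^2$. The updated overlap is

$$Q'_{jl}=\frac{Q_{jl}+s_{jl}}{\sqrt{(1+s_{jj})(1+s_{ll})}} .$$

With $\Sigma=|s_{jl}|+|s_{jj}|+|s_{ll}|$, we have $|Q'_{jl}-Q_{jl}|\le C\Sigma$ and

$$Q'_{jl}-Q_{jl}=s_{jl}-\tfrac12Q_{jl}(s_{jj}+s_{ll})+O(\Sigma^2).$$

For $\Sigma\le1/2$ both statements are Taylor's formula. Otherwise they follow from $|Q'_{jl}-Q_{jl}|\le2$. Since $h\|x\|^2=\eta\|x\|^2/d$, Hölder's inequality gives $\|\Sigma\|_k\le(Ck\Xi)^Chs$.

A homogeneous polynomial $P$ of degree $k$ satisfies $\mathbb E[P(\|x\|^2-d)]=k\,\mathbb EP$. So replacing $\|x\|^2$ by $d$ in the conditional mean costs $O(h^2s^2\Xi^C)$. Now (5) yields (4), since the terms from $\bar rI$ cancel. The last claim follows from the same expansion, as $b_0=0$. ∎

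**Lemma A.2.** *Let $\zeta(t)$, for the first $d^3$ steps, be martingale differences with conditional norms $\|\zeta(t)\|_k\le(Ck)^Ch\beta(t)$ for all $k\ge2$. Suppose $\beta(t)\in[d^{-10},d^{10}]$ is determined by the past. With probability at least $1-e^{-(\log d)^2/2}$, for all $s\le t\le hd^3$,*

$$\Big|\sum_{s\le t'<t}\zeta(t')\Big|\le\ell\Big(h\int_s^t\beta^2\Big)^{1/2}.$$

*Proof.* Take $k=\log^2d$ and $\ell_0=e(Ck)^C$. By Markov's inequality, $|\zeta|\le\ell_0h\beta$ except with conditional probability $e^{-k}$. Truncate at that level and recentre. By Cauchy–Schwarz the recentring costs at most $Ch\beta e^{-k/2}$ per step, which is negligible over $d^3$ steps.

For the resulting increments $\zeta'$, Hoeffding's lemma shows that $\exp(\pm\lambda\sum\zeta'-2\lambda^2\ell_0^2h^2\sum\beta^2)$ is a supermartingale. Hence

$$\Big|\sum\zeta'\Big|\le k/\lambda+2\lambda\ell_0^2h^2\sum\beta^2$$

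except with probability $2e^{-k}$. Take a union bound over $s$, $t$ and the $O(\log d)$ dyadic values of $\lambda$ needed to optimize the right side. ∎

If $\beta$ can be smaller than $d^{-10}$, we increase it to that value. This is negligible in every application and will not be displayed.

The next lemma linearizes the drift while allowing a small set of exceptional neurons. Write $u_j=a_j-\alpha$ and

$$\nu(\alpha)=\frac{8\alpha^2}p\Big(1-\frac{8\eta\alpha^2}p+2\eta c\alpha(1-\alpha)\Big).$$

**Lemma A.3.** *Let $\alpha,\mu,\varepsilon,W\in[0,1]$ and $\mathcal I\subset\{1,\dots,p\}$. Suppose that $|m_j|\le\mu$ and $|u_j|\le\varepsilon$ on $\mathcal I$, that $|Q_{jl}|\le\varepsilon$ for distinct $j,l\in\mathcal I$, and that $\langle(1+|a_k|)\mathbf 1_{k\notin\mathcal I}\rangle\le W$. Then, for $j\in\mathcal I$ and $l\in\mathcal I\setminus\{j\}$,*

$$\begin{aligned}F_{0j}&=\omega(\alpha)m_j+O(\mu\varepsilon+\mu^3+W),\\ F_{jl}&=-\nu(\alpha)Q_{jl}+O(\mu^2+\varepsilon^2+W),\\ F_j+\rho R_0'(\alpha)&=-\rho\,(2u_j/p+c\langle u\rangle)+O(\mu^2+\varepsilon^2+W),\\ R&=R_0(\alpha)+R_0'(\alpha)\langle u\rangle-2\alpha\langle m^2\rangle+O(\varepsilon\mu^2+\varepsilon^2+W).\end{aligned}$$

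*The third line also holds averaged over all $p$ neurons. For all $j,l\in\mathcal I$,*

$$\mathbb E[r^2\lambda_0^2\lambda_j\lambda_l]=J(\alpha)\mathbf 1_{j=l}+O(\mu+\varepsilon+W).$$

*Proof.* Deleting the neurons outside $\mathcal I$ changes $M$ by at most $W$ in nuclear norm. It therefore changes the traces and entries of $D$ and $D^2$ by $O(W)$. Expand

$$D_{jl}=m_jm_l-\frac1p\sum_ka_kQ_{jk}Q_{kl},\qquad \operatorname{tr}D^2=1-2\langle am^2\rangle+\frac1{p^2}\sum_{k,i}a_ka_iQ_{ki}^2,$$

$$(D^2)_{jl}=m_jm_l-m_jM_{0l}-m_lM_{0j}+\frac1{p^2}\sum_{k,i}a_ka_iQ_{jk}Q_{ki}Q_{il}. \tag{6}$$

Here $M_{0j}=a_jm_j/p+O(\mu\varepsilon+W)$ and $D_{0j}=m_j-M_{0j}$. Terms with two or more off-diagonal factors of $Q$ total $O(\varepsilon^2)$. Thus, up to $O(\mu^2+\varepsilon^2+W)$,

$$D_{jj}=-\frac{a_j}p,\qquad (D^2)_{jj}=\frac{a_j^2}{p^2},\qquad D_{jl}=-\frac{2\alpha}pQ_{jl},\qquad(D^2)_{jl}=\frac{3\alpha^2}{p^2}Q_{jl}.$$

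In particular, $2R+\Delta+H_{jj}=K(\alpha)+O(\mu^2+\varepsilon+W)$. Substitution gives the four expansions. For the average, note that every $D_{kk}$ is bounded and that $\langle|u_k|\mathbf 1_{k\notin\mathcal I}\rangle\le W$.

By Wick's formula, the last expectation is a fixed polynomial in $\bar r$, $\operatorname{tr}D^2$ and the entries of $Q$, $D$, $D^2$ indexed by $\{0,j,l\}$. These are within $O(\mu+\varepsilon+W)$ of their values at an orthonormal configuration in $\mathbb R^{p+1}$ with $a\equiv\alpha$. There the expectation vanishes for $j\ne l$, by symmetry.

For $j=l$, write $r=\lambda_0^2-1+r'$ with $r'$ independent of $\lambda_0$. By (5), $\mathbb E[r'\lambda_j^2]=c(1-\alpha)-2\alpha/p$ and $\mathbb E[r'^2\lambda_j^2]=K-2$. The expectation is $10+4\mathbb E[r'\lambda_j^2]+K-2=J$. ∎

## Appendix B. Proof of Theorem 1

### B.1 The linear process

Define

$$g(t)=d^{-1/2}\prod_{s<t}\big(1+h\omega(\alpha(s))\big),\qquad G(t)=\max_{s\le t}g(s),$$

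and let $\bar t$ be the first time with $g^2\ge T^{9/10}$. For $t=O(\log d)$, we have $g=(1+o(1))e^{L}/\sqrt d$. We claim that, for some constant $c_0>0$ and all $s\le t\le t_d$,

$$\alpha(t)\ge c_0,\qquad g(t)\ge c_0e^{c_0(t-s)}g(s),\qquad\prod_{s\le t'<t}(1-h\nu)\le C\ \text{ if }p\ge2. \tag{7}$$

In (F) and (U), this follows from $|\alpha-\alpha_\infty|\le e^{-t}$. Indeed, the assumptions say that $\omega(\alpha_\infty)$ is bounded below by a positive constant and that $\nu(\alpha_\infty)\ge0$ if $p\ge2$.

In (C), integration gives

$$2L(t)=p(1-\alpha)\big[4-\eta(2+\Delta)(1+\alpha)\big]+O(1).$$

By the assumption on $\kappa$, this reaches $\log d$ while $\alpha$ is still bounded below. Also $\omega\ge\alpha(4-2\eta K(1))$ and $\nu\ge0$ for large $d$. This proves (7).

It follows that $t_d=\Theta(\log d)$ and $0\le t_d-\bar t=O(\log\log d)$. On $[0,\bar t]$, we have $g\asymp G\le2T^{9/20}$ and $\int_0^tG^k\le C_kG(t)^k$ for each $k>0$.

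Set

$$Y_j(t)=\sqrt d\,m_j(0)+\sum_{s<t}\frac{\zeta_{0j}(s)}{g(s+h)}\mathbf 1\{|a_j(s)|\le2,\ \langle|a(s)|\rangle\le2\},\qquad\xi_j=1+\max_{t\le\bar t}|Y_j(t)| .$$

By (7), $\sum_{t\le s<\bar t}h^2/g(s)^2\le Ce^{-2c_0t}$. The Burkholder, Doob and Minkowski inequalities give, for each fixed $k\ge2$,

$$\|\xi_j\|_k\le C_k,\qquad\Big\|\max_{\bar t/2\le t\le\bar t}|Y_j(t)-Y_j(\bar t)|\Big\|_k\to0. \tag{8}$$

### B.2 Controlling the interactions

In a wide network, a few neurons may leave the linear regime before the risk moves. We separate them by defining

$$\mathcal I(t)=\{j:\xi_j\le G(t)^{-1/4}\},\qquad\varepsilon(t)=G(t)^{5/4}+d^{-1/3}.$$

The sets $\mathcal I(t)$ decrease with $t$. They are not adapted, but the argument below is pathwise.

By (8), concentration on the sphere, Lemma A.2 and $p\le d^{C_0}$, the following hold with probability tending to one:

- $\langle\xi^{17}\rangle\le T^{-1/10}$;
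- $|Q_{jl}(0)|\le\ell d^{-1/2}$ for all $j\ne l$;
- all sums of $\zeta_j\mathbf 1\{\langle|a|\rangle\le2\}$ and of $\zeta_{jl}\mathbf 1\{|a_j|,|a_l|,\langle|a|\rangle\le2\}$ over subintervals of $[0,\bar t]$ are $O(\ell d^{-1/2})$.

We show by induction on $t\le\bar t$ that, on this event, Lemma A.3 applies with

$$\mathcal I=\mathcal I(t),\qquad\mu=G(t)^{3/4},\qquad\varepsilon=\varepsilon(t),\qquad W=G(t)^3. \tag{9}$$

Suppose this holds before $t$. Then $\langle|a|\rangle\le2$ before $t$, and all the indicators above equal one for neurons in $\mathcal I(t)$.

*Teacher overlaps.* For $j\in\mathcal I(t)$, divide the recursion for $m_j$ by $g$ and sum. Since $G\ge d^{-1/2}$,

$$\Big|\frac{m_j(t)}{g(t)}-Y_j(t)\Big|\le C\int_0^t\frac{G^{3/4}\varepsilon+G^{9/4}+h}G\le C\big(G(t)+d^{-5/24}\log d\big)=o(1). \tag{10}$$

Thus $|m_j|\le g\xi_j\le G^{3/4}$.

*Other overlaps and the second layer.* Consider a recursion $X(t+h)=(1-hw(t))X(t)+h\phi(t)+\zeta(t)$. Suppose $w$ and all products of $1-hw$ over intervals are bounded. Subtracting the partial sums of $\zeta$ from $X$ and iterating gives

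$$|X(t)|\le C\Big(|X(0)|+\int_0^t|\phi|+(1+t)\max_{s\le t}\Big|\sum_{t'<s}\zeta(t')\Big|\Big).$$

Apply this to $Q_{jl}$ with $w=\nu$, then to $\langle u\rangle$ with $w=\rho(c+2/p)$, and then to $u_j$ with $w=2\rho/p$. Discretizing $\alpha$ adds $O(h)$ to $\phi$. For distinct neurons of $\mathcal I(t)$, we obtain

$$|Q_{jl}|,\ |\langle u\rangle|,\ |u_j|\ \le\ CG^{3/2}+\ell d^{-1/2}\ \le\ \varepsilon .$$

*Exceptional neurons.* Let $k\notin\mathcal I(t)$, and let $s$ be the first time with $k\notin\mathcal I(s)$. Then $G(s)>\xi_k^{-4}$, so (7) gives $t-s\le C(1+\log\xi_k)$. Either $s=0$ or $|a_k(s-h)|\le2$, and the drift $F_k$ is bounded. Hence $|a_k(t)|\le C\xi_k$, and

$$\langle(1+|a_k|)\mathbf 1_{k\notin\mathcal I(t)}\rangle\le CG^4\langle\xi^{17}\rangle\le G^3 .$$

These three estimates also cover $t=0$, so the induction is complete.

### B.3 The Gaussian limit

By (2),

$$\tilde V(t):=e^{-2L(t)}V(t)=1+\int_0^t4\eta\alpha^2J\,e^{-2L}.$$

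By (7), $\tilde V$ is bounded, and $\tilde V(t)/\tilde V(\bar t)\to1$ uniformly on $[\bar t/2,\bar t]$. Pass to a subsequence along which $\tilde V(\bar t)$ converges.

By (8), any fixed finite set of neurons lies in $\mathcal I(\bar t)$ with probability tending to one. For such neurons, Lemmas A.1 and A.3 show that the conditional covariance of $\zeta_{0j}$ and $\zeta_{0l}$ is $h^2(4\alpha^2J\,\mathbf 1_{j=l}+o(1))$. So the predictable covariation of $Y_j$ and $Y_l$ at $\bar t$ is $(\tilde V(\bar t)-1)\mathbf 1_{j=l}+o_P(1)$. The fourth moments of the increments sum to $O(h)$.

The martingale central limit theorem [12, Corollary 3.1] gives a Gaussian limit when the summed conditional variances converge in probability to a constant and the summed fourth moments vanish. Apply it to linear combinations, conditionally on the initialization. The initial values $\sqrt d\,m_j(0)$ are themselves asymptotically independent standard Gaussians. Hence so are the variables $Y_j(\bar t)/\tilde V(\bar t)^{1/2}$, along any subsequence. Therefore

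$$S_d:=\langle Y(\bar t)^2\rangle/\tilde V(\bar t)\ \Longrightarrow\ S .$$

For fixed $p$ this is immediate. For $p\to\infty$, exchangeability, the two-neuron limit and (8) give $\mathbb ES_d\to1$ and $\mathbb ES_d^2\to1$.

### B.4 Crossing the threshold

With the parameters (9), the error in the risk expansion of Lemma A.3 is $O(T^{9/8}+d^{-1/3})=o(T)$. The term $R_0'(\alpha)\langle u\rangle$ is also $o(T)$:

- In (F), it vanishes.
- In (C), $|R_0'|\le2/p=O(T)$ and $\langle u\rangle=o(1)$.
- In (U), it is $O(e^{-t}\varepsilon(t))$. The factor $\varepsilon$ is polynomially small in $d$ before $\bar t/2$, and $e^{-t}$ is polynomially small afterwards.

By (8) and (10), $\langle m^2\rangle=g^2(\langle Y^2\rangle+o_P(1))$ uniformly on $[0,\bar t]$. Here exceptional neurons contribute at most $G^3$ to $\langle m^2\rangle$ and at most $G\langle\xi^6\rangle$ to $\langle Y^2\rangle$.

Before $\bar t/2$, the quantity $\langle m^2\rangle$ is polynomially small, so there is no exit. Uniformly on $[\bar t/2,\bar t]$,

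$$1-\frac{R(t)}{R_0(\alpha(t))}=\Lambda(t)\,(S_d+o_P(1))+o(T).$$

Now $\Lambda\asymp g^2$, so $\Lambda(\bar t)\gg T$, and $S>0$ almost surely. The exit therefore occurs in this interval with probability tending to one.

One step changes $\Lambda$ by a factor $1+O(h)$. Evaluating the last display at $t_{\rm ext}-h$ and at $t_{\rm ext}$ gives $T/\Lambda(t_{\rm ext})=S_d+o_P(1)$. Finally, (7) gives $t_d-t_{\rm ext}=O_P(\log\log d)$. ∎

## Appendix C. Proof of Theorem 2

Throughout, $c=0$, $\rho=1$ and $\alpha=e^{-2t/p}$. Sections C.1–C.4 prove (i), and Section C.5 proves (ii).

### C.1 An equation for the slow variable

Let $p\le\kappa\log d$ with $\kappa<1/4$. Set

$$z_*=e^{2p}/\sqrt d,\qquad t_1=\log^3d,\qquad\delta=(\log d)^{-B}.$$

Note that $z_*$ is polynomially small in $d$. The exponents in $\ell$ will not depend on $B$ or $\eta$, so we can fix $B\ge3$ large enough that $\ell\delta\to0$ at every occurrence. Define

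$$Z_j=m_je^{2pa_j},\qquad z(t)=\max_{s\le t}\max_j|Z_j(s)|,$$

$$A=\max_j|a_j|,\qquad u=\max_j|u_j|,\qquad q=\max_{1\le j<l\le p}|Q_{jl}|,$$

with $q=0$ if $p=1$.

With probability tending to one, $z_*/\log d\le z(0)\le z_*\log d$ and $q(0)\le\ell d^{-1/2}$. We work on this event and on those of Lemma A.2 for $\zeta_j$, $\zeta_{jl}$ and $e^{2pa_j}(\zeta_{0j}+2pm_j\zeta_j)$, each multiplied by $\mathbf 1\{A\le2\}$. These probabilities are uniform in $p$ and $\eta\le\bar\eta$.

Let $\tau$ be the first time at which one of the following fails:

$$z\le\delta,\quad q\le\delta,\quad u\le\delta,\quad\int_0^tz^2\le\log^2d,\quad ht\le\delta^2,\quad t<hd^3. \tag{11}$$

Before $\tau$ we have $A\le2$. Since $p\delta\to0$, we also have $|m_k|\le2z$ and $e^{2pa_j}|m_k|\le2z$ for all $j,k$.

**Lemma C.1.** *For $s\le t\le\tau$, with $\hat z=\min(z(t),\delta)$,*

$$u(t)\le\ell\big(\sqrt h+\hat z^2+\delta^2e^{-t/p}\big),\qquad q(t)\le\ell\big(d^{-1/2}+\hat z^2\big), \tag{12}$$

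$$Z_j(t)-Z_j(s)=\int_s^tZ_j\big(4pm_j^2-2\eta a_j^2K_j\big)+O\big(\ell\sqrt\eta\,z_*+\ell\delta z(t)\big), \tag{13}$$

*where $K_j=\mathbb E[r^2\lambda_j^2]\in[0,C]$. In particular, the conditions on $q$ and $u$ in (11) still hold at $\tau$.*

*Proof.* *Second layer.* The drift is exactly

$$F_j=2m_j^2-\frac{2a_j}p-\frac2p\sum_{k\ne j}a_kQ_{jk}^2. \tag{14}$$

Before $\tau$, this gives

$$u_j(t+h)=(1-2h/p)u_j(t)+h\,O\big(z^2+\delta^2(\alpha+u)+h\big)+\zeta_j .$$

After $n$ steps, the noise term is $\sum_{k<n}w_k\zeta_j(kh)$ with $w_k=(1-2h/p)^{n-1-k}$. This is a convex combination of the tail sums $\sum_{i\le k<n}\zeta_j(kh)$, with weights $w_i-w_{i-1}$ and $w_{-1}=0$. By Lemma A.2 and Jensen's inequality, it is at most $\ell h(\sum_kw_k)^{1/2}\le\ell\sqrt h$.

Let $E(t)$ be the bracket in the first bound of (12). Convolving $E$ or $\delta^2\alpha$ with $e^{-2t/p}$ gives at most $CpE(t)$. So $X=\max_{t\le\tau}u/E$ satisfies $X\le\ell+Cp\delta^2X$, which proves the first bound.

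Before $\tau$, it implies

$$A\le2\cdot\mathbf 1_{t\le t_1}+\ell(\sqrt h+z^2). \tag{15}$$

Together with (11), it also gives, for $t\le\tau$,

$$\int_0^tu^2\le\ell\delta^2,\qquad\int_0^tA^2\le Cp,\qquad\int_0^tAz^2\le\ell(\sqrt h+\hat z^2). \tag{16}$$

*Overlaps between neurons.* For $j\ne l$, the expansions (6) give

$$|D_{jl}|\le C(z^2+Aq/p+Aq^2),\qquad|D_{jj}|\le C(z^2+A/p+Aq^2),$$

$$|H_{jl}|\le C(z^2+q/p+q^2),\qquad|H_{jj}|\le C(z^2+1/p+q^2).$$

Hence $|F_{jl}|\le CAz^2+Cq\,(A^2/p+\delta A^2+u^2)$. By (16), the coefficient of $q$ has bounded integral. The noise and the remainder in Lemma A.1 contribute at most $\ell(h\int A^2)^{1/2}+Ch\int A^2\le\ell d^{-1/2}$. Gronwall's inequality proves the second bound of (12). In particular, $q\le\ell z$.

*The slow variable.* By (4),

$$F_{0j}=4a_jm_j(1-m_j^2)-\frac{4a_j}p\sum_{k\ne j}a_kQ_{jk}(m_k-m_jQ_{jk})-2\eta a_j^2K_jm_j. \tag{17}$$

Combining this with (14) cancels the term $4a_jm_j$:

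$$e^{2pa_j}(F_{0j}+2pm_jF_j)=Z_j(4pm_j^2-2\eta a_j^2K_j)+O\big(z(Az^2+A^2q+pAq^2)\big).$$

By (16) and $q\le\min(\delta,\ell z)$, the error integrates to $O(\ell\delta z(t))$.

By (15) and $\sqrt h\le\ell z$,

$$\beta:=Ae^{2pa_j}+p|Z_j|\le\ell\big(\sqrt d\,z_*\mathbf 1_{t\le t_1}+z\big).$$

The martingale part of $Z_j$ is therefore at most

$$\ell\Big(h\int_0^t\beta^2\Big)^{1/2}\le\ell\big(\sqrt\eta\,z_*+\delta z(t)\big).$$

Lemma A.2 on single steps shows that $a_j$ moves by at most $\ell h$ and $m_j$ by at most $\ell hA$. So the second-order Taylor terms of $Z_j$, together with the remainder in Lemma A.1, total at most $\ell h\int_0^t\beta\le\ell\delta z(t)$. This proves (13). ∎

### C.2 The lower bound

Let $t_-=\delta^4/z_*^2$. We claim that $z\le z_*/\delta$ up to time $\min(t_-,hd^3)$.

Suppose this holds before a time $t$ in that range. Then $\int_0^tz^2\le\delta^2$ and $ht\le\bar\eta\delta^4$, so $t\le\tau$.

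Say $Z_j(t)>0$; the other sign is symmetric. Apply (13) from the last earlier time $s$ with $Z_j(s)\le0$, or from $s=0$ if there is none. The term containing $K_j$ is nonpositive after the first step, and that step contributes $O(hz)$. Hence

$$z(t)\le\ell z_*+\ell\delta z(t).$$

This gives $z(t)\le2\ell z_*\le z_*/\delta$, proving the claim.

On this interval, Lemma A.3 with all neurons included gives $R=R_0(\alpha)+o(1)$, so there is no exit. For every $\eta\le\bar\eta$, with probability tending to one,

$$n_{\rm ext}\ge\min(t_-/h,d^3)\ge\delta^4d^2e^{-4p}/\bar\eta .$$

### C.3 Leaving the slow phase

For the upper bound take $\eta=(\log d)^{-B'}$, where $B'\ge3B$ is fixed in C.4. By (16), equation (13) becomes

$$Z_j(t)-Z_j(s)=4p\int_s^tm_j^2Z_j+o(z(t)). \tag{18}$$

Split $[0,\tau]$ into epochs, each ending when $z$ has doubled or at $\tau$. At the start of an epoch, some neuron has $|Z_j|=z=:w$. By (18) and induction, this $Z_j$ keeps its sign and satisfies $|Z_j|\ge w/2$ during the epoch.

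After time $t_1$, (15) gives $e^{2pa_j}=1+o(1)$, and so $4pm_j^2|Z_j|\ge w^3/4$. The epoch therefore lasts at most $t_1+5/w^2$. It adds at most $4w^2t_1+20\le21$ to $\int z^2$. There are at most $\log d$ epochs, so

$$\int_0^\tau z^2\le21\log d,\qquad\tau\le8\log^2d/z_*^2. \tag{19}$$

In particular, $h\tau\le8\eta\log^2d\le\delta^2$ and $\tau<hd^3$. The condition that fails at $\tau$ must thus be $z\le\delta$.

By C.2, $\tau\ge t_-\gg t_1$. So (12) and (18) give $\max_j|m_j(\tau)|=(1+o(1))\delta$.

During the last $t_1$ units of time before $\tau$, we have $A\le\ell\delta^2$. By (17) and Lemma A.2, each $m_j$ varies there by $O(\ell\delta^3)$. Solving the recursion with drift (14) on this interval gives $a_j(\tau)=pm_j(\tau)^2+O(\ell\delta^4)$. Consequently

$$R(\tau)=1-\sum_jm_j^4+\sum_j\Big(\frac{a_j}p-m_j^2\Big)^2+O(A^2q^2)\le1-\frac{\delta^4}2. \tag{20}$$

### C.4 The final descent

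We finish with a Łojasiewicz-type argument. Let $P_j=I-v_jv_j^\top$. Without their $\eta$ terms, the drifts of Lemma A.1 are those of the flow

$$\dot a_j=2D_{jj},\qquad\dot v_j=4a_jP_jDv_j .$$

Put $b=(1+\langle a^2\rangle)^{1/2}$. Along this flow,

$$\dot R=-\Gamma,\qquad\dot b\le\sqrt\Gamma,\qquad\Gamma:=\big\langle4D_{jj}^2+16a_j^2\|P_jDv_j\|^2\big\rangle .$$

**Lemma C.2.** *If $R<1$, then $R(1-R)\le7b\sqrt\Gamma$.*

*Proof.* Let $n_0=\langle|a_j|\,\|Dv_j\|\rangle$. By Cauchy–Schwarz, $n_0\le b\sqrt\Gamma$. Both $\|DM\|_{\rm op}$ and $|\operatorname{tr}DM|$ are at most $n_0$.

Apply the identity $M\theta\theta^\top-\theta\theta^\top M=MD-DM$ to $\theta$. It gives $\|M\theta-M_{00}\theta\|\le2n_0$. Since $\|D\|_{\rm op}\le1$, it follows that $M_{00}\|D\theta\|\le3n_0$.

Finally, $1-R=2M_{00}-\operatorname{tr}M^2\le2M_{00}$ and $R=\theta^\top D\theta-\operatorname{tr}DM\le\|D\theta\|+n_0$. Hence $R(1-R)\le6n_0+n_0$. ∎

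The lemma shows that

$$\Psi=\log b+7\log\frac R{1-R}$$

is nonincreasing along the flow, because $\dot\Psi\le\sqrt\Gamma/b-7\Gamma/(R(1-R))\le0$.

Follow SGD from time $\tau$ for at most $\delta^{-67}$ units of time, stopping when it leaves the region

$$1-T<R\le1-\delta^4/4,\qquad b\le\delta^{-29}.$$

In this region $A\le\delta^{-30}$, and we apply Lemma A.2 with the indicator of that event. Let $\ell'$ denote powers of $\log d$ whose exponents depend on $B$ but not on $B'$.

There are at most $\ell'$ coordinates $(a,m,Q)$, and each moves by at most $\ell'h$ per step. The first and second derivatives of $R$ and $\Psi$ in these coordinates are at most $\ell'$. By Taylor's formula and Lemmas A.1 and A.2, the total increments of $R$ and $\Psi$ equal the time integrals of their flow derivatives, up to $\ell'(\eta+\sqrt h)$. Fix $B'$ so that this error is at most $\delta^5$.

By (20), $R$ stays below $1-\delta^4/2+\delta^5$. Since $b(\tau)\le2$, the function $\Psi$ stays below $28\log(1/\delta)+C$. So $b\le C_T\delta^{-28}$ as long as $R>1-T$. The region can therefore be left only through $R\le1-T$.

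Inside the region, Lemma C.2 gives $\Gamma\ge c_T\delta^{66}$ for a constant $c_T>0$. Staying there for time $\delta^{-67}$ would make $R$ negative. Since $R_0\ge1$, we conclude from (19) that, with probability tending to one,

$$n_{\rm ext}\le1+(\tau+\delta^{-67})/h\le(\log d)^Cd^2e^{-4p}.$$

This proves (i).

### C.5 Above the threshold

Let $\kappa>1/4$. Fix $\eta\le\bar\eta$ small enough to meet the assumptions of Theorem 1 in (C). By B.1, there is a constant $C$ with $t_d\le C\log d$ for all widths in the stated range.

We claim that some $T_0>0$ satisfies $\mathbb P(t_{\rm ext}\le2C\log d)\ge1/2$ for all large $d$ and all these widths. Otherwise the bound would fail along sequences $T_k\to0$, $d_k\to\infty$ and $p_k$, chosen with $T_k\ge1/\log d_k$. This contradicts Theorem 1. The upper bound follows, since $t_{\rm ext}$ is nondecreasing in $T$.

For the lower bound, take any $\eta\le\bar\eta$. Let $X(t)$ be the largest of all $|m_j|$, $|u_j|$ and off-diagonal $|Q_{jl}|$. Apply Lemmas A.1–A.3 with all neurons included. With probability tending to one,

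$$X(t)\le\ell d^{-1/2}+C\int_0^tX$$

for $t\le\min(\log d,hd^3)$, as long as $X\le1$ before $t$. By Gronwall's inequality, $X\le d^{-1/4}$ up to time $\min(c_1\log d,hd^3)$, for a constant $c_1>0$. On this interval $R=R_0(\alpha)+o(1)$, so $n_{\rm ext}\ge c_1d\log d/\bar\eta$. This proves (ii). ∎
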